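\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Mixing Rates for High-dimensional Discrete Langevin Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Langevin samplers use the gradient of an energy function to update
many binary variables at once, and then apply a Metropolis correction. They
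are used in place of Gibbs sampling for energy-based models, but it has been
open whether they converge faster on general interacting targets, and by how
much. This paper determines the dependence on the dimension $n$. For every
target with bounded local fields and a Hessian bounded in operator norm, the
sampler has a spectral gap at least of order $\sqrt n$ times that of the Gibbs
sampler. For Markov random fields of bounded order that satisfy these bounds,
convergence from a warm start takes a number of steps proportional to the Gibbs
relaxation time divided by $n^{2/3}$. No weak-dependence condition is needed.
On rapidly mixing models of bounded degree the sampler thus takes $O(n^{1/3})$
steps from a warm start, and we show that it takes $n^{1/2+o(1)}$ steps from
any start. Both exponents are optimal over all step sizes. A variant with
Barker's balancing function tolerates unbounded fields, but needs order
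$\sqrt n$ steps on some targets even from a warm start. The analysis rests on a
dimension-free lower bound for the conditional variance of a single proposal.
\end{abstract}

\section{Gradient-based Sampling in High Dimensions}

Suppose we have fitted an energy-based model to binary images and now want to
draw from it. The Gibbs sampler revisits one pixel at a time, so it needs at
least as many steps as there are pixels. Yet one gradient of the energy tells
us, for all pixels together, how the probability would change if that pixel
were flipped. It is tempting to flip many of them on the strength of this
information and to repair the error with a Metropolis test. Anyone who does so
must decide {\em ``how many variables can I update at once, and how much sooner
will the chain converge?''}

The method just described is the discrete Metropolis-adjusted Langevin
algorithm (DMALA) of Zhang, Liu and Liu \cite{zhang}, proposed also by Rhodes
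and Gutmann \cite{rhodes}. It builds on locally balanced proposals
\cite{zanella} and their gradient-based form \cite{grathwohl}, and it has
variants with other balancing functions \cite{sun23}. These papers report large
gains over Gibbs sampling for graphical models and learned energies.

For the continuous Metropolis-adjusted Langevin algorithm the corresponding
question is well understood. Diffusion limits for product targets predict
$n^{1/3}$ steps \cite{roberts}. Over smooth, strongly log-concave targets the
cost from a warm start is $\sqrt n$, up to lower-order factors
\cite{chewi,wu}. Much less is known in the discrete case. Pynadath et al.\
\cite{pynadath} prove geometric convergence through a minorization condition,
whose constant deteriorates exponentially with the dimension. Bach and Saremi
\cite{bach} and Gissler, Saremi and Bach \cite{gissler} obtain contraction
bounds by coupling. Their hypotheses require interactions that are weak in the
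sense of Dobrushin.

The closest earlier result is that of Sun, Dai and Schuurmans \cite{sun22}.
They study a related locally balanced proposal on {\em product} targets, and
show that its expected jump distance is asymptotically largest when order
$n^{2/3}$ coordinates are flipped. This suggests an $n^{2/3}$-fold gain over
Gibbs sampling. However, jump distance does not bound the mixing time, and
product targets have no interactions. A separate literature designs parallel
samplers for particular spin systems \cite{liuyin,lee,anari}. Notably, Lee
\cite{lee} shows that exact resampling of $k$ random coordinates is order $k$
times faster than Gibbs sampling. Those algorithms differ from DMALA, and their
guarantees do not cover it.

Two obstacles keep the continuous theory from carrying over. That theory
combines isoperimetry with the fact that proposals from nearby states overlap
(see, e.g., \cite{andrieu}). On the hypercube, proposals from adjacent states
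are almost disjoint, since the coordinate in which they differ is rarely
flipped. One could instead compare each transition with one of continuous-time
Glauber dynamics. But that approximation breaks down once more than $\sqrt n$
coordinates move, well short of $n^{2/3}$.

We work instead with the randomness that a single proposal injects. Given the
current state, the proposed coordinates are independent. We show that the
resulting conditional variance of any test function controls the discrete
gradient of its conditional mean. This paper makes the following contributions.
\begin{itemize}
\item A spectral gap of order $\sqrt n$ times the Gibbs gap, at any
temperature.
\item A gain of order $n^{2/3}$ from a warm start, which establishes the
product-target prediction for interacting targets.
\item A mixing time of $n^{1/2+o(1)}$ from every initial state, under a
modified log-Sobolev inequality.
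\item Lower bounds with the same exponents for every step size. They also show
that the choice of balancing function changes the exponent.
\end{itemize}
Section~\ref{sec:form} defines the sampler, and Section~\ref{sec:main} states
the results and applies them to two examples. Section~\ref{sec:proofs} contains
the proofs, and Section~\ref{sec:disc} discusses their scope. Three technical
lemmas are proved in the appendix.

\section{Problem Formulation}
\label{sec:form}

The target is $\pi(x)\propto e^{f(x)}$ on $\{-1,1\}^n$. We identify each
function on the hypercube with its multilinear extension, and write
\[
g=\nabla f,\qquad H=\nabla^2f,\qquad T=\nabla^3f,\qquad
T[v]_{ij}=\textstyle\sum_kT_{ijk}v_k .
\]
The {\em local field} $g_i$ does not depend on $x_i$, and $H$ and $T$ vanish
when two indices agree. Let $x^i$ be $x$ with coordinate $i$ flipped. Put
$D_i\phi(x)=\phi(x^i)-\phi(x)=-2x_i\partial_i\phi(x)$ and
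$D\phi=(D_i\phi)_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a
vector or the operator norm of a matrix.

Define flip rates
\[
r_i(x)=\exp\{-x_ig_i(x)-\psi(g_i(x))\},
\]
where $\psi=0$ for the {\em Langevin rule} and $\psi=\log\cosh$ for the
{\em Barker rule}. In terms of $t=\pi(x^i)/\pi(x)$, these rates are $\sqrt t$
and $2t/(1+t)$. Both satisfy
\begin{equation}
\label{eq:db}
\pi(x)r_i(x)=\pi(x^i)r_i(x^i).
\end{equation}
Given a step size $h>0$, the proposal flips each coordinate independently with
probability $p_i(x)=hr_i(x)/(1+hr_i(x))$. Its kernel is
\[
Q(x,y)=\frac1{Z(x)}\prod_{i:\,y_i\ne x_i}hr_i(x),\qquad
Z(x)=\prod_i(1+hr_i(x)).
\]
The proposal is accepted with probability
\[
\alpha_x(y)=\min\{1,e^{\ell(x,y)}\},\qquad
\ell(x,y)=\log\frac{\pi(y)Q(y,x)}{\pi(x)Q(x,y)} .
\]
Under the Langevin rule with $h=e^{-2/a}$ we have
$Q(x,y)\propto\exp\{\frac12\langle g(x),y-x\rangle-\|y-x\|^2/(2a)\}$, which is
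the proposal of \cite{zhang}. Let $P$ be the resulting $\pi$-reversible kernel,
and set
\[
\cE(\phi)=\frac12\sum_{x,y}\pi(x)P(x,y)(\phi(y)-\phi(x))^2,\qquad
\gap(P)=\inf_\phi\frac{\cE(\phi)}{\Var_\pi\phi}.
\]

Our benchmark is the random-scan Gibbs sampler. Its Dirichlet form is $\cD/n$,
where
\[
\cD(\phi,\phi')=\frac14\sum_i\E_\pi\big[(1-\tanh(x_ig_i))\,D_i\phi\,D_i\phi'\big].
\]
We write its spectral gap as $\gamma/n$. Testing with $\phi=x_1$ gives
$\gamma\le1$. Both rules have $r_i\ge1-\tanh(x_ig_i)$, so
\begin{equation}
\label{eq:poincare}
\gamma\Var_\pi\phi\le\sum_i\E_\pi\big[r_i(D_i\phi)^2\big].
\end{equation}
We say that $\pi$ satisfies a modified log-Sobolev inequality with constant
$\kappa$ if $\kappa\Ent_\pi\phi\le\cD(\phi,\log\phi)$ for all $\phi>0$.

\section{Main Results}
\label{sec:main}

We begin with a smoothness condition. The constant $L$ in it need not be small.
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only
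on $L$, and may change from line to line.

\begin{assumption}
\label{as:smooth}
For all $x\in\{-1,1\}^n$ we have $\|H(x)\|\le L$. If the Langevin rule is used,
we also have $\|g(x)\|_\infty\le L$.
\end{assumption}

\begin{theorem}
\label{thm:gap}
Under Assumption~\ref{as:smooth}, for either rule and every $h\le cn^{-1/2}$,
\[
\gap(P)\ge c\,h\gamma .
\]
\end{theorem}

At the largest permitted step size, this is a constant times $\sqrt n$ times
the Gibbs gap. Longer steps are possible from typical states if third
derivatives are controlled.

\begin{assumption}
\label{as:third}
For all $x\in\{-1,1\}^n$ and $v\in\mathbb R^n$ we have
$\|T(x)[v]\|\le L\|v\|_\infty$.
\end{assumption}

The value of a multilinear map in $[-1,1]^n$ is an average of its values at
vertices, so both assumptions extend to the solid cube. For a Markov random
field of order $k$, meaning that $f$ has degree $k$,
Assumption~\ref{as:third} follows from Assumption~\ref{as:smooth} with $4k^2L$
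in place of $L$. Indeed, Markov's inequality for polynomials on the segment
from $x$ to $z\in[-1,1]^n$ gives $\|T(x)[z-x]\|\le2k^2L$, and we subtract the
cases $z=v$ and $z=0$.

\begin{theorem}
\label{thm:warm}
Use the Langevin rule with $h\le cn^{-1/3}$, and let
Assumptions~\ref{as:smooth} and~\ref{as:third} hold. Let
$\widetilde P=(I+P)/2$. For every initial distribution $\mu\le M\pi$ and every
$t\ge0$,
\[
\chi^2(\mu\widetilde P^{\,t}\,\|\,\pi)\le
Me^{-ch\gamma t}+\frac{CM^2}{\gamma}\,e^{-cn^{1/3}} .
\]
\end{theorem}

Thus $O(n^{1/3}\gamma^{-1}\log(M/\varepsilon))$ steps reach accuracy
$\varepsilon$, as long as $\varepsilon$ is at least twice the last term. The
corresponding bound for Gibbs sampling is
$O(n\gamma^{-1}\log(M/\varepsilon))$. The next result needs no warm start.

\begin{theorem}
\label{thm:cold}
Suppose that $|g_i(x)|\le L$ and $\sum_j|H_{ij}(x)|\le L$ for all $x$ and $i$,
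and that $\pi$ satisfies a modified log-Sobolev inequality with constant
$\kappa\in[1/n,1]$. For either rule and $n\ge C$, there is a step size
$h=n^{-1/2}e^{-O(\sqrt{\log n})}$, depending only on $n$ and $L$, such that
\[
\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\frac1n
\qquad\text{for all }t\ge\kappa^{-1}\sqrt n\,e^{C\sqrt{\log n}} .
\]
\end{theorem}

One Ising model shows that none of these exponents can be improved. For even
$n$, let
\begin{equation}
\label{eq:pairs}
f(x)=\sum_{k=1}^{n/2}(x_{2k-1}x_{2k}+x_{2k-1}+x_{2k}).
\end{equation}
This target meets all the smoothness conditions with $L=2$. It is a product
over pairs, so $\gamma$ and $\kappa$ are bounded below by absolute constants.

\begin{theorem}
\label{thm:lower}
For the target \eqref{eq:pairs} and every $h>0$, the following hold for $P$ and
for $\widetilde P$.
\begin{enumerate}
\item There is a start $\mu\le30\pi$ from which the total variation distance to
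$\pi$ stays above $1/2$ for $cn^{1/3}$ steps under the Langevin rule, and for
$c\sqrt n$ steps under the Barker rule.
\item Under either rule the spectral gap is at most $C\sqrt{(\log n)/n}$, and
the mixing time from the worst start is at least $c\sqrt{n/\log n}$.
\end{enumerate}
\end{theorem}

\subsection{Example 1: Ising Models of Bounded Degree}

Let $f(x)=\beta\sum_{\{i,j\}\in E}x_ix_j+b\sum_ix_i$ on a graph of maximum
degree $d$. All the smoothness conditions hold with $L=|\beta|d+|b|$, so
Theorems~\ref{thm:gap} and~\ref{thm:warm} apply at every temperature. If
$(d-1)\tanh|\beta|<1$, then Chen, Liu and Vigoda \cite{clv} show that $\kappa$,
and hence $\gamma$, is bounded below in terms of $d$, $\beta$ and $b$.

\begin{corollary}
Fix $d$, $\beta$ and $b$ with $(d-1)\tanh|\beta|<1$. With suitable step sizes,
DMALA has relaxation time $O(\sqrt n)$ and mixes from every start in
$n^{1/2+o(1)}$ steps. Its lazy version reaches any fixed accuracy from an
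$O(1)$-warm start in $O(n^{1/3})$ steps.
\end{corollary}

\subsection{Example 2: Dense Spin Glasses}

Let $f(x)=\frac12x^\top Jx+b^\top x$, where $J$ is symmetric with zero
diagonal. The local fields can be of order $\sqrt n$ even if $\|J\|$ is
bounded, so we use the Barker rule. Eldan, Koehler and Zeitouni \cite{ekz}
prove that $\gamma\ge1-(\lambda_{\max}(J)-\lambda_{\min}(J))$.

\begin{corollary}
If $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$, then for every $b$ the
Barker rule with $h=cn^{-1/2}$ has spectral gap at least $c\delta/\sqrt n$,
where the constants are absolute.
\end{corollary}

This covers the Sherrington--Kirkpatrick model at any inverse temperature below
$1/4$, with high probability. Its Dobrushin coefficient is of order $\sqrt n$.

\section{Proofs}
\label{sec:proofs}

In the upper bounds $h$ is at most a small constant, so $r_i\le C$ and
$hr_i/2\le p_i\le Ch\le1/2$. We write $\E_x$ and $\Var_x$ for moments of
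$y\sim Q(x,\cdot)$. Let $s_i=\mathbf 1\{y_i\ne x_i\}$, $|s|=\sum_is_i$ and
$\bar y=\E_xy$, so that $\|\bar y-x\|_\infty\le Ch$. For any function $W$ of
$y$, multilinearity and the Efron--Stein inequality give
\begin{equation}
\label{eq:es}
\E_xW=W(\bar y),\qquad \Var_xW\le Ch\,\E_x\|\nabla W\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:gap}}

We first bound the conditional variance of a proposal from below. We then
incorporate the Metropolis test, and finally estimate the acceptance ratio.

\subsubsection{Part 1: Conditional variance}

\begin{lemma}
\label{lem:var}
Under Assumption~\ref{as:smooth}, for $h\le c$ and all $x$ and $\phi$,
\[
\sum_ip_i(x)\,(\E_{x^i}\phi-\E_x\phi)^2\le C\Var_x\phi .
\]
\end{lemma}

\begin{proof}
Fix $x$. Put $\sigma_j^2=p_j(1-p_j)$ and $\xi_j=(s_j-p_j)/\sigma_j$. Under
$Q(x^i,\cdot)$ the $s_j$ are independent, with mean $p_j(x^i)$ for $j\ne i$ and
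mean $1-p_i(x^i)$ for $j=i$. Hence
\[
\Lambda_i:=\frac{Q(x^i,y)}{Q(x,y)}
=\Big(1+\frac{t_i}{\sigma_i}\xi_i\Big)\prod_{j\ne i}(1+B_{ij}\xi_j).
\]
Here $t_i=1-p_i(x^i)-p_i(x)\in[-1,1]$ and $B=N\diag(\sigma)$, where $N_{ii}=0$
and $N_{ij}=(p_j(x^i)-p_j(x))/\sigma_j^2$ for $j\neq i$. As a function of
$g_j$, the probability $p_j$ has first and second derivatives $O(\sigma_j^2)$
within distance $2L$ of $g_j(x)$. Lemma~\ref{lem:matrix} therefore gives
$\|N\|\le C$ and $\|B\|\le C\sqrt h$.

Let $G=BB^\top$. For $i\ne k$, independence gives
\[
\E_x[\Lambda_i\Lambda_k]=(1+t_iN_{ki})(1+t_kN_{ik})\prod_j(1+B_{ij}B_{kj}).
\]
The logarithm of the last product is $G_{ik}+O(\sum_jB_{ij}^2B_{kj}^2)$, which
is bounded. So
\[
\Cov_x(\Lambda_i,\Lambda_k)=t_iN_{ki}+t_kN_{ik}+G_{ik}
+O\Big(N_{ik}^2+N_{ki}^2+G_{ik}^2+\sum_jB_{ij}^2B_{kj}^2\Big).
\]
The first three terms form matrices of bounded operator norm. The remainder has
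bounded row and column sums, and hence bounded operator norm. On the diagonal,
$p_i\E_x\Lambda_i^2\le p_i(1+\sigma_i^{-2})e^{G_{ii}}\le C$. Thus the
covariance matrix of $(\sqrt{p_i}\Lambda_i)_i$ has norm at most $C$. For each
unit vector $v$,
\[
\sum_iv_i\sqrt{p_i}\,(\E_{x^i}\phi-\E_x\phi)
=\Cov_x\Big(\sum_iv_i\sqrt{p_i}\Lambda_i,\ \phi\Big)\le C\sqrt{\Var_x\phi}.
\]
Taking the supremum over $v$ proves the lemma.
\end{proof}

\subsubsection{Part 2: Comparison with Gibbs sampling}

Lemma~\ref{lem:var} is a reverse Poincar\'e inequality. Using such an
inequality to smooth a test function follows Ledoux's proof of Buser's
inequality \cite{ledoux}. Here the smoothing must use accepted moves only.
Define
\[
\Delta_i(x,y)=\ell(x^i,y)-\ell(x,y),\qquad \osc\phi=\max\phi-\min\phi .
\]

\begin{lemma}
\label{lem:compare}
In the setting of Lemma~\ref{lem:var}, suppose that for every $x$
\begin{equation}
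\label{eq:stable}
\max_i\E_x|\Delta_i|\le K,\qquad
\sum_ip_i(x)\,\E_x(e^{|\Delta_i|}-1)^2\le K .
\end{equation}
Let $\cG=\{x:\E_x|\ell(x,y)|\le K\}$. Then for all $\phi$,
\[
\gamma\Var_\pi\phi\le\frac{C_K}{h}\,\cE(\phi)+Cn\,\pi(\cG^c)(\osc\phi)^2,
\]
where $C_K$ depends only on $K$ and $L$.
\end{lemma}

\begin{proof}
Put $\bar\phi(x)=\E_x[\alpha_x\phi]/\E_x\alpha_x$ and
$v(x)=\E_x[\alpha_x(\phi-\phi(x))^2]$. Then $\E_\pi v=2\cE(\phi)$ and
\begin{equation}
\label{eq:split}
v(x)=\E_x[\alpha_x(\phi-\bar\phi(x))^2]+(\E_x\alpha_x)(\bar\phi(x)-\phi(x))^2 .
\end{equation}
Define
\[
I_i(x)=\E_{x^i}[\alpha_x(\phi-\bar\phi(x))],\qquad
J_i(x)=\E_x[(\alpha_{x^i}-\alpha_x)(\phi-\bar\phi(x))].
\]
The function $\alpha_x(\phi-\bar\phi(x))$ has mean zero under $Q(x,\cdot)$.
This gives the identity
\begin{equation}
\label{eq:edge}
(\E_x\alpha_{x^i})\,(\bar\phi(x)-\bar\phi(x^i))=I_i(x^i)-J_i(x).
\end{equation}
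Applying Lemma~\ref{lem:var} to the same function, and using
$\alpha_x^2\le\alpha_x$ and \eqref{eq:split}, we get
$\sum_ip_i(x)I_i(x)^2\le Cv(x)$ for every $x$. Since
$|\alpha_{x^i}-\alpha_x|\le\alpha_x(e^{|\Delta_i|}-1)$, the Cauchy--Schwarz
inequality and \eqref{eq:stable} give $\sum_ip_i(x)J_i(x)^2\le Kv(x)$.

For $x\in\cG$, Jensen's inequality gives $\E_x\alpha_x\ge e^{-K}$ and
$\E_x\alpha_{x^i}\ge e^{-2K}$. We square \eqref{eq:edge} and use \eqref{eq:db}
to replace $x^i$ by $x$ in the term $I_i(x^i)$. This yields
\[
h\sum_i\E_\pi\big[\mathbf 1_{\cG}\,r_i(D_i\bar\phi)^2\big]
\le4e^{4K}\sum_i\E_\pi\big[p_i(I_i^2+J_i^2)\big]\le C_K\cE(\phi).
\]
By \eqref{eq:split}, $(\bar\phi-\phi)^2\le e^Kv$ on $\cG$. Off $\cG$, both
$|D_i\bar\phi|$ and $|\bar\phi-\phi|$ are at most $\osc\phi$. To finish, apply
\eqref{eq:poincare} to $\bar\phi$, and use
$\Var_\pi\phi\le2\Var_\pi\bar\phi+2\E_\pi(\phi-\bar\phi)^2$ and
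$\gamma,h\le1$.
\end{proof}

\subsubsection{Part 3: The acceptance ratio}

With $u_j=\log r_j$, we have
\begin{equation}
\label{eq:ell1}
\ell(x,y)=f(y)-f(x)+\sum_js_j(u_j(y)-u_j(x))+\log Z(x)-\log Z(y).
\end{equation}
Put $\eta=g(y)-g(x)$ and $\omega_i=\psi(g_i(y))-\psi(g_i(x))$. Then
$|\omega_i|\le|\eta_i|$ and $\|\eta\|\le2L\sqrt{|s|}$. Substituting for $u_j$
gives
\begin{equation}
\label{eq:ell2}
\ell=R-\sum_is_i\omega_i+\log\frac{Z(x)}{Z(y)},\qquad
R=f(y)-f(x)-\tfrac12\langle g(x)+g(y),y-x\rangle .
\end{equation}
The expression $R$ is multilinear in $y$, because $g_i$ does not depend on
$y_i$.

Let $U_{ij}=D_iu_j(x)$ for $j\ne i$, and let $U_{ii}=0$. By
Lemma~\ref{lem:matrix}, $\|U\|\le C$ and $|U_{ij}|\le C|H_{ij}|$. Hence
\begin{equation}
\label{eq:Z}
D_i\log Z(x)=\sum_{j\ne i}\log\big(1+p_j(e^{U_{ij}}-1)\big)+O(h)=(Up)_i+O(h),
\qquad \|D\log Z\|\le Ch\sqrt n .
\end{equation}
Now replace $x$ by $x^i$ in \eqref{eq:ell1}. The terms $j\ne i$ of the sum
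change by $-(Us)_i$ in total. Together, $-f(x)$ and the term $j=i$ change by
$u_i(y)-u_i(x)$ if $s_i=0$, and by $u_i(x^i)-u_i(y)$ if $s_i=1$. Therefore
\begin{align}
\Delta_i&=-x_i\eta_i-(1-2s_i)\omega_i-(Us)_i+D_i\log Z(x),\label{eq:delta}\\
|\Delta_i|&\le2|\eta_i|+|(U(s-p))_i|+Ch,\qquad
\|\Delta\|^2\le C(|s|+h^2n).\label{eq:deltabound}
\end{align}

We next reduce \eqref{eq:stable} to a second moment. We have
$|\E_x\eta_i|=|g_i(\bar y)-g_i(x)|\le C$ if $h\le n^{-1/2}$, and also if the
fields are bounded by $L$. Assume one of these holds. As functions of $y$, both
$\eta_i$ and $(Us)_i$ have gradient norm at most $C$. Apply
Lemma~\ref{lem:tail} to them and their negatives, with $v_1=0$ and $\lambda$ a
small multiple of $\log(1/h)$. By \eqref{eq:deltabound},
\[
\Prob_x(|\Delta_i|>C+a)\le Ch^{ca}\qquad\text{for all }a\ge0 .
\]
For small $h$ it follows that $\E_x|\Delta_i|\le C$, and that
$\E_x[e^{2|\Delta_i|};|\Delta_i|>C']\le Ch^2$ for a large enough constant $C'$.
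On $\{|\Delta_i|\le C'\}$ we have $(e^{|\Delta_i|}-1)^2\le C\Delta_i^2$. Thus
\begin{equation}
\label{eq:reduce}
\max_i\E_x|\Delta_i|\le C,\qquad
\sum_ip_i\,\E_x(e^{|\Delta_i|}-1)^2\le C\big(h\,\E_x\|\Delta\|^2+h^3n\big).
\end{equation}

Now let $h\le cn^{-1/2}$. Then $h\,\E_x\|\Delta\|^2\le Ch^2n\le C$, so
\eqref{eq:stable} holds with a constant $K$. Since $\ell$ is antisymmetric,
\begin{equation}
\label{eq:anti}
\ell(x,y^i)-\ell(x,y)=-\Delta_i(y,x).
\end{equation}
So \eqref{eq:es} and \eqref{eq:deltabound} give $\Var_x\ell\le Ch^2n$. For the
mean, we take the terms of \eqref{eq:ell2} in turn. By \eqref{eq:es} and
Taylor's theorem, $|\E_xR|\le L\|\bar y-x\|^2\le Ch^2n$. Since $\omega_i$ is
independent of $s_i$ and $|\psi'|,|\psi''|\le1$,
\[
\Big|\E_x\sum_is_i\omega_i\Big|\le\sum_ip_i\big(|\E_x\eta_i|+\E_x\eta_i^2\big)
\le L\|p\|\,\|\bar y-x\|+Ch\,\E_x|s|\le Ch^2n .
\]
By \eqref{eq:es} and \eqref{eq:Z},
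$|\E_x\log Z(y)-\log Z(x)|\le Ch\sqrt n\,\|\bar y-x\|\le Ch^2n$. Hence
\begin{equation}
\label{eq:meanell}
\E_x|\ell|\le C\qquad\text{for every }x .
\end{equation}
For a large enough constant $K$ the set $\cG$ is the whole cube, and
Lemma~\ref{lem:compare} proves Theorem~\ref{thm:gap}. \qed

\subsection{Proof of Theorem \ref{thm:warm}}

Here $\psi=0$ and $h^3n\le1$. We must gain a factor of $h$ in the estimates
above.

\subsubsection{Part 1: Fluctuations of the acceptance ratio}

Fix $x$ and let $V(y)=g(y)-g(x)-H(x)(y-x)$. Expand a multilinear function $W$
in the orthogonal monomials $\prod_{j\in S}(y_j-\bar y_j)$. The map
$W\mapsto\langle y-\bar y,\nabla W\rangle$ multiplies the part of degree $k$ by
$k$. The sum $\sum_{j,l}\Var_x(y_j)\Var_x(y_l)\E_x(\partial_j\partial_lW)^2$
counts the second moment of that part $k(k-1)$ times. Since
$1+k^2\le3k(k-1)$ for $k\ge2$,
\[
\E_xW^2+\E_x\langle y-\bar y,\nabla W\rangle^2
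\le W(\bar y)^2+Ch\|\nabla W(\bar y)\|^2+Ch^2\,\E_x\|\nabla^2W\|_F^2 .
\]
We apply this to each $V_i$ and sum over $i$. Assumption~\ref{as:third} gives
$\|H(\bar y)-H(x)\|\le Ch$ and $\|V(\bar y)\|\le Ch^2\sqrt n$. Averaging
$\|T[v]\|_F^2\le L^2n$ over uniform sign vectors $v$ gives
$\|T\|_F^2\le L^2n$. Therefore
\begin{equation}
\label{eq:V}
\E_x\|V\|^2+\E_x\|(H(y)-H(x))(y-\bar y)\|^2\le Ch^2n .
\end{equation}

For the Langevin rule $U_{ij}=2x_ix_jH_{ij}$, so \eqref{eq:delta} reads
$\Delta_i=-x_iV_i+D_i\log Z(x)$. By \eqref{eq:Z} and \eqref{eq:V},
$\E_x\|\Delta\|^2\le Ch^2n$. So \eqref{eq:reduce} again gives
\eqref{eq:stable} with a constant $K$.

Next, $2\nabla_yR=V-(H(y)-H(x))(y-x)$. By \eqref{eq:V} and
$\|\bar y-x\|\le Ch\sqrt n$, we have $\E_x\|\nabla_yR\|^2\le Ch^2n$. Together
with \eqref{eq:es}, \eqref{eq:ell2} and \eqref{eq:Z}, this gives
\begin{equation}
\label{eq:varell}
\Var_x\ell\le Ch^3n\le C .
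\end{equation}

\subsubsection{Part 2: The mean of the acceptance ratio}

The mean $\E_xR=R(\bar y)$ is the error of the trapezoid rule for the
derivative of $f$ on the segment from $x$ to $\bar y$. Thus
$|\E_xR|\le L\|\bar y-x\|_\infty\|\bar y-x\|^2\le Ch^3n$.

For the normalizing constant, define the total rate and the generator
\[
\rho=\sum_jr_j,\qquad \cL\phi=\sum_ir_iD_i\phi .
\]
Write $\log Z=h\rho+h^2\zeta$. Then $\zeta=\sum_j\varphi(x_jg_j)$, where
$\varphi$, $\varphi'$ and $\varphi''$ are bounded on $[-3L,3L]$ uniformly in
$h$. By Lemma~\ref{lem:matrix}, $\|D\zeta\|\le C\sqrt n$, and so
$|\E_x\zeta(y)-\zeta(x)|\le Chn$. Taylor's theorem for the multilinear
extension of $\rho$, with the bounds of Lemma~\ref{lem:rho} and
$|p_i-hr_i|\le Ch^2$, gives
\[
\E_x\rho(y)-\rho(x)=\sum_ip_iD_i\rho(x)+O(h^2n)=h\cL\rho(x)+O(h^2n).
\]
Combining these estimates with \eqref{eq:varell}, we obtain for every $x$
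\begin{equation}
\label{eq:drift}
\E_x|\ell|\le h^2|\cL\rho(x)|+C .
\end{equation}

We show that $w=\cL\rho$ concentrates by Chatterjee's exchangeable-pair
argument \cite{chatterjee}, which needs no mixing. Let
$m(\lambda)=\E_\pi e^{\lambda w}$. By \eqref{eq:db},
$m'(\lambda)=-\frac12\sum_i\E_\pi[r_i\,D_i\rho\,D_ie^{\lambda w}]$. We use
$|e^a-e^b|\le\frac12|a-b|(e^a+e^b)$, then \eqref{eq:db} again, and then
Lemma~\ref{lem:rho}:
\[
|m'(\lambda)|\le\frac{|\lambda|}2\,
\E_\pi\Big[e^{\lambda w}\sum_ir_i|D_i\rho|\,|D_iw|\Big]\le Cn|\lambda|\,m(\lambda).
\]
Hence $m(\lambda)\le e^{Cn\lambda^2}$, and
$\pi(|w|>h^{-2})\le2e^{-c/(h^4n)}\le2e^{-cn^{1/3}}$.

\subsubsection{Part 3: Convergence}

By \eqref{eq:drift}, we may take $K$ so that $\cG$ contains
$\{|w|\le h^{-2}\}$. Lemma~\ref{lem:compare} now gives a weak Poincar\'e
inequality in the sense of \cite{rockner}:
\[
\gamma\Var_\pi\phi\le Ch^{-1}\cE(\phi)+Ce^{-cn^{1/3}}(\osc\phi)^2 .
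\]
The density $\phi_t$ of $\mu\widetilde P^{\,t}$ with respect to $\pi$ takes
values in $[0,M]$, and $\Var_\pi\phi_0\le M$. Since $\widetilde P$ is
reversible and positive semidefinite,
\[
\Var_\pi\phi_t-\Var_\pi\phi_{t+1}\ge\tfrac12\cE(\phi_t)
\ge ch\big(\gamma\Var_\pi\phi_t-CM^2e^{-cn^{1/3}}\big).
\]
Iterating this inequality proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:cold}}

Let $\lambda=3\sqrt{\log n}$ and $h=n^{-1/2}e^{-C_1\lambda}$. We choose $C_1$
so large that each quantity $e^{C\lambda}h^2n$ below is at most $1$. For
$n\ge C$ we have $hn\ge n^{1/3}$. Let $\cK=e^{h\cL}$ be the time-$h$ kernel of
the continuous-time chain $(X_t)$ with rates $r_i$. This kernel is
$\pi$-reversible. The rates dominate the Gibbs rates, so $\cK$ contracts
relative entropy to $\pi$ by a factor $e^{-\kappa h}$. We show that $P$ nearly
dominates a multiple of $\cK$.

Fix $X_0=x$. The {\em frozen} chain is obtained by replacing $g_i(X_t)$ with
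$g_i(x)$ in each rate. Call its rates $\tilde r_i(t)$. Its coordinates are
independent, and coordinate $i$ differs from $x_i$ at time $h$ with probability
$p_i(1+O(h))$. Its law at time $h$ is therefore at most
$e^{Ch|s|+Ch^2n}Q(x,y)$ at each $y$.

Let $\Lambda$ be the likelihood ratio of the true path on $[0,h]$ to the frozen
path, and let $\vartheta_i(t)$ be the ratio of the rates. Then
$|\log\vartheta_i|\le2|g_i(X_t)-g_i(x)|\le4L$. Under the frozen law, the
variable
\[
\Lambda^{\lambda+1}\exp\Big\{-\int_0^h\sum_i\tilde r_i
\big[\vartheta_i^{\lambda+1}-1-(\lambda+1)(\vartheta_i-1)\big]\,dt\Big\}
\]
has mean one, because it is the likelihood ratio for the rates
$\tilde r_i\vartheta_i^{\lambda+1}$. The integrand is at most
$e^{C\lambda}\|g(X_t)-g(x)\|^2$. Let $\mathcal A$ be the event that there are
at most $C_0hn$ jumps. The total jump rate is at most $Cn$, so under the true
law $\Prob(\mathcal A^c)\le e^{-hn}$ for a suitable $C_0$. On $\mathcal A$ the
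integral is at most $e^{C\lambda}h^2n\le1$. Hence, under the true law,
\[
\E[\Lambda^\lambda;\mathcal A]\le e,\qquad
\Prob(\mathcal A,\ \Lambda>e^\lambda)\le e^{1-\lambda^2}.
\]
After discarding the paths in these two exceptional events, what remains of
$\cK(x,y)$ is at most $Ce^\lambda Q(x,y)\mathbf 1\{|s|\le C_0hn\}$.

We next discard proposals that are unlikely to be accepted. By
\eqref{eq:deltabound}, \eqref{eq:anti} and the hypotheses on $g$ and $H$, the
function $W=-\ell(x,\cdot)$ has $|D_iW|\le C$ and $\|DW\|^2\le C(1+|s|)$. Its
mean is bounded by \eqref{eq:meanell}. Lemma~\ref{lem:tail} gives
\[
Ce^\lambda\,\Prob_x(\ell<-2\lambda,\ |s|\le C_0hn)
\le Ce^{\lambda}\,e^{1-\lambda(2\lambda-C)}\le e^{-\lambda^2}.
\]
If $\ell\ge-2\lambda$, then $P(x,y)\ge e^{-2\lambda}Q(x,y)$. The total
discarded mass is at most $n^{-8}$. So with $\theta=ce^{-3\lambda}$,
\[
\sum_y\big(\theta\cK(x,y)-P(x,y)\big)_+\le\theta n^{-8}\qquad\text{for every }x .
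\]

The matrix $(\theta\cK-P)_+$ satisfies detailed balance with respect to $\pi$.
Increase its diagonal until every row sums to $\theta n^{-8}$, and call the
result $F$. Then $\bar P=(P+F)/(1+\theta n^{-8})$ is a $\pi$-reversible Markov
kernel, and $\bar P\ge\frac\theta2\cK$ entrywise. It is thus a mixture of
$\cK$, with weight $\theta/2$, and another $\pi$-invariant kernel. By convexity
and data processing, $\bar P$ contracts relative entropy by a factor
$1-\theta\kappa h/4$.

The initial relative entropy is $\log(1/\pi(x))\le Cn$. By Pinsker's
inequality, $\bar P^t(x,\cdot)$ is within $1/(2n)$ of $\pi$ at time
$t=\lceil C\log n/(\theta\kappa h)\rceil$. Up to that time the chains $P$ and
$\bar P$ can be coupled to agree, except with probability
$t\theta n^{-8}\le1/(2n)$. The distance to $\pi$ cannot increase afterwards.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both $\pi$ and $Q$ factor over the $n/2$ pairs. A subscript $0$ will denote a
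quantity for one pair. Put $\tau=\min(h,1/h)$. Passing to $\widetilde P$ halves
the off-diagonal entries, so the same estimates apply to it.

\subsubsection{Part 1}

Let $J(a,b)=\pi_0(a)Q_0(a,b)$. All rates lie between positive constants. Hence
$c\tau\le J(a,b)\le C\tau$ for a single flip, and $J(a,b)\ge c\tau^2$ for a
double flip. We have $\sum_{a,b}\sqrt{J(a,b)J(b,a)}=1-\delta$, where
\[
\delta=\frac12\sum_{a,b}\big(\sqrt{J(a,b)}-\sqrt{J(b,a)}\big)^2
\ge c\max_{a,b}J(a,b)\min\{\ell_0(a,b)^2,1\}.
\]
Since $f$ is quadratic, $R=0$ in \eqref{eq:ell2}. For the Langevin rule this
says that $Q$ is reversible with respect to $\pi Z$, the known stationary law
of a symmetric Bernoulli autoregressive process \cite{peretto,hall,zhang}. For
either rule, the values of $\ell_0$ on the two moves $++\to+-\to--$ sum to
$z=\log(Z_0(++)/Z_0(--))$.
\begin{itemize}
\item For the Langevin rule, $|z|=2\log\frac{1+h}{1+he^{-2}}\ge c\tau$. Hence
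$\delta\ge c\tau^3$.
\item For the Barker rule, the double flip $++\to--$ has
$\ell_0=z+2\log\cosh2$. So one of the three moves has $|\ell_0|\ge c$, and
$\delta\ge c\tau^2$.
\end{itemize}
Let $S=\{x_1\ne x_2\}$, which has $\pi(S)=2/(e^4+3)\in(1/30,1/25)$. Leaving $S$
requires a single flip in the first pair. Bounding the minimum in the
Metropolis rule by the geometric mean gives
\begin{equation}
\label{eq:flow}
\Phi:=\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)\le C\tau(1-\delta)^{n/2-1}.
\end{equation}
Maximizing over $\tau$, we get $\Phi\le Cn^{-1/3}$ for the Langevin rule and
$\Phi\le Cn^{-1/2}$ for the Barker rule. Start from
$\mu=\pi(\cdot\,|\,S)\le30\pi$. The law of the chain stays below $30\pi$, so it
leaves $S$ within $t$ steps with probability at most $30t\Phi$. This proves
Part 1.

\subsubsection{Part 2}

Testing with $\mathbf 1_S$ gives $\gap(P)\le C\Phi$. This settles the Barker
rule, and gives $\gap(P)\le C\tau$ for the Langevin rule. For the latter, let
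$x$ be the all-plus state. A given pair is changed by the proposal with
probability at least $c\tau$. Each $b\ne++$ has $Z_0(b)\ge(1+h)^2$, while
$Z_0(++)=(1+he^{-2})^2$. Hence
\[
1-P(x,x)\le\E_x\frac{Z(x)}{Z(y)}\le(1-c\tau^2)^{n/2}.
\]
Since $\pi(x)\le e^4/(e^4+3)$, testing with $\mathbf 1_{\{x\}}$ gives
\[
\gap(P)\le C\min\{\tau,\ e^{-c\tau^2n}\}\le C\sqrt{(\log n)/n}.
\]
Finally, a reversible chain has mixing time at least $(\gap(P)^{-1}-1)\log2$
\cite[Chapter 12]{levin}. \qed

\section{Discussion}
\label{sec:disc}

The theorems give different advice for the two phases of a run. During burn-in
the sampler can safely flip about $\sqrt n$ coordinates per step. With many
more, the all-plus state of \eqref{eq:pairs} becomes a trap, although it is the
mode of the target. Near equilibrium the sampler can flip about $n^{2/3}$
coordinates. Equation \eqref{eq:drift} explains the difference. The only term
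that obstructs the longer step is the drift $\cL\rho$ of the total flip rate.
It can be of order $n$ at the worst state, but it is $O(\sqrt n)$ at a typical
one.

\subsection{The balancing function}

The Langevin rule makes $R$ a trapezoid error, so pair interactions cancel in
it. The Barker rule adds the term $\sum_is_i\omega_i$ to \eqref{eq:ell2}, and
this term penalizes simultaneous flips of interacting coordinates. It vanishes
for product targets. An analysis of such targets therefore cannot reveal the
gap between $n^{1/3}$ and $\sqrt n$. In exchange, the Barker rule needs no
bound on the fields.

\subsection{The cost of an iteration}

Our bounds count iterations, each of which needs one evaluation of $f$ and of
$g$. This is the relevant measure when the gradient is computed in parallel, or
at about the cost of $f$ itself. On a sparse graph a Gibbs update is much
cheaper than a gradient, and we claim no saving in serial arithmetic there.
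Also, $g$ is the gradient of the multilinear extension, so it gives exact
single-flip differences. Automatic differentiation returns this gradient for a
Markov random field written in the usual way. For a neural energy it generally
returns an approximation, which our theorems do not cover.

\section{Conclusions}

We have shown that the Metropolis-adjusted discrete Langevin sampler inherits
the convergence of Gibbs sampling with a polynomial gain in the dimension. The
gain is $\sqrt n$ for the spectral gap and $n^{2/3}$ from a warm start, and no
step size improves either exponent. The proof transfers a Poincar\'e inequality
through the conditional variance of one proposal, and so it requires neither
contraction nor weak interactions.

We have not determined whether the $n^{1/3}$ rate survives without
Assumption~\ref{as:third}, or when the fields are bounded only at typical
states. It is also open whether the factor $e^{C\sqrt{\log n}}$ in
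Theorem~\ref{thm:cold} can be reduced to a power of $\log n$.

\section{Appendix}
\subsection{Supplementary Lemmas}

\begin{lemma}
\label{lem:matrix}
Suppose $\|H(x)\|\le L$. For each $j$, let $\varphi_j$ have first and second
derivatives bounded by $C$ on $[g_j(x)-2L,\,g_j(x)+2L]$. Then the matrix with
entries $\varphi_j(g_j(x^i))-\varphi_j(g_j(x))$ has operator norm $O(1)$, and
its $(i,j)$ entry is $O(|H_{ij}|)$.
\end{lemma}

\begin{proof}
Since $g_j(x^i)-g_j(x)=-2x_iH_{ij}$, the entry equals
$-2x_iH_{ij}\varphi_j'(g_j(x))+O(H_{ij}^2)$. The first term is $H$ multiplied
by bounded diagonal matrices. The second has bounded absolute row and column
sums, because $\sum_jH_{ij}^2\le L^2$.
\end{proof}

The next bound is a standard consequence of martingale representation; compare
\cite{lwu}.

\begin{lemma}
\label{lem:tail}
Fix $x$ with $p_i(x)\le\bar p\le1/2$ for all $i$. Suppose that $|D_iW(y)|\le a$
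and $\|DW(y)\|^2\le v_0+v_1|s|$ for all $y$ and $i$, where $v_0,v_1\ge0$. Then
for $\lambda>0$,
\[
\E_x\exp\Big\{\lambda(W-\E_xW)
-\bar p\lambda^2e^{\lambda a}\big(v_0+v_1|s|+v_1n\bar p\big)\Big\}\le1 .
\]
\end{lemma}

\begin{proof}
Give the coordinates independent exponential clocks with rates
$\nu_i=-\log(1-p_i)\le2\bar p$, and set $s_i=1$ if clock $i$ rings by time $1$.
Let $Y_t=\E[W\,|\,\mathcal F_t]$. If clock $i$ rings at time $t$, this
martingale jumps by a predictable amount $j_i(t)$. We set $j_i(t)=0$ once the
clock has rung. Since $|D_iW|$ does not depend on $s_i$, we have
$|j_i(t)|\le\E[\,|D_iW|\mid\mathcal F_{t-}]\le a$. Therefore
\[
\sum_ij_i(t)^2\le\E[\,\|DW\|^2\mid\mathcal F_{t-}]\le v_0+v_1(|s|+n\bar p).
\]
The process
$\exp\{\lambda(Y_t-Y_0)-\int_0^t\sum_i\nu_i(e^{\lambda j_i}-1-\lambda j_i)\}$
is a martingale. The claim follows from $e^z-1-z\le z^2e^{|z|}/2$.
\end{proof}

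\begin{lemma}
\label{lem:rho}
For the Langevin rule under Assumptions~\ref{as:smooth} and~\ref{as:third}, the
function $\rho=\sum_jr_j$ satisfies, at every vertex and for every $v$,
\[
\|D\rho\|\le C\sqrt n,\qquad
\|(\nabla^2\rho)v\|\le C\sqrt n\,\|v\|_\infty,\qquad
\|D\cL\rho\|\le C\sqrt n .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:rho}}

Let $A_{ij}=e^{U_{ij}}-1$. This matrix has zero diagonal, and $\|A\|\le C$ by
Lemma~\ref{lem:matrix}. The first bound follows from $D_i\rho=(Ar)_i+D_ir_i$.

For the second, let $\Theta_{ijk}=-4x_ix_jx_kT_{ijk}$. This tensor is symmetric
and satisfies $\|\Theta[v]\|\le4L\|v\|_\infty$. If $a$ is a unit vector and $v$
is a uniform sign vector, then
\begin{equation}
\label{eq:slice}
\|\Theta[a]\|_F^2=\E_v\|\Theta[v]a\|^2\le C .
\end{equation}
In particular $\sum_{j,k}\Theta_{ijk}^2\le C$ for each $i$. For distinct
$i,j,k$ we have $D_iD_ku_j=\Theta_{ijk}$, and so
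\begin{align*}
D_iD_kr_j&=r_j\big[A_{ij}A_{kj}+(1+A_{ij})(1+A_{kj})(e^{\Theta_{ijk}}-1)\big]\\
&=r_j\big[A_{ij}A_{kj}+\Theta_{ijk}+A_{kj}\Theta_{ijk}+A_{ij}\Theta_{ijk}
+O(A_{ij}^2A_{kj}^2+\Theta_{ijk}^2)\big].
\end{align*}
Multiply by $v_k$, where $\|v\|_\infty\le1$, and sum over $j$ and $k$. Each of
the five terms gives a vector indexed by $i$ with norm at most $C\sqrt n$.
\begin{enumerate}
\item The first is the off-diagonal part of $A\diag(r)A^\top$ applied to $v$.
\item The second is $\Theta[r]v$.
\item The inner product of the third with a unit vector $a$ is
$\sum_{j,k}\Theta[a]_{jk}r_jA_{kj}v_k$. By \eqref{eq:slice} this is at most
$C\|A\|_F\le C\sqrt n$.
\item The fourth has entries $\sum_jr_jA_{ij}\Theta[v]_{ij}$, which are bounded
by the Cauchy--Schwarz inequality.
\item The fifth has bounded entries, since
$\sum_{j,k}(A_{ij}^2A_{kj}^2+\Theta_{ijk}^2)\le C$.
\end{enumerate}
It remains to consider $j\in\{i,k\}$. Since $D_ir_i=2\sinh(x_ig_i)$, the matrix
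$(D_kD_ir_i)_{i\ne k}$ has bounded norm by Lemma~\ref{lem:matrix}. The case
$j=k$ is its transpose. As $D_iD_k\rho=4x_ix_k\partial_i\partial_k\rho$ for
$i\ne k$, the second bound follows. Averaging its square over sign vectors also
gives $\|\nabla^2\rho\|_F\le C\sqrt n$.

Finally,
\[
D_i\cL\rho=-(r_i(x)+r_i(x^i))D_i\rho
+\sum_{k\ne i}r_k\big[A_{ik}D_k\rho+D_iD_k\rho+A_{ik}D_iD_k\rho\big].
\]
As vectors in $i$, the first three terms have norm at most $C\sqrt n$ by the
two bounds already proved. The Cauchy--Schwarz inequality in each row bounds
the norm of the last by $C\|\nabla^2\rho\|_F$. \qed

\end{document}
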